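\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\orc}{\mathrm{orc}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\CMC}{\mathrm{CMC}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{How Much Robustness Can $D$ Moment Constraints Remove?\\
A Sharp Finite-Sample Wilks Theorem\\ for Confounding Robust Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel conditional moment constraint (KCMC) estimator of Ishikawa, He and
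Kanamori bounds the value of a policy under unobserved confounding by imposing
$D$ moment constraints on $n$ observations. Each constraint removes slack but
also fits noise, and at $D=n$ the bound offers no protection. For box
constraints, we determine the worst case of this overfitting over all kernels,
for every $n$ and $D$. The excess of the estimator over an oracle, multiplied by
$n$, is dominated in mean and in moment generating function by a sum of $D$
independent exponential variables. Their means are the $D$ largest of $n$
explicit per-observation costs, and the bound is attained. For log-concave
rewards with a common cost and a correctly specified basis, the statistic whose
classical limit is $\chi^2_D$ is stochastically dominated by $\chi^2_{2D}$ at
every sample size, and $2D$ cannot be lowered. A random-threshold argument
extends the upper bounds to general conditional $f$-constraints. As an
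application, we find the critical penalty for choosing the rank, which is twice
the asymptotic bias correction.
\end{abstract}

\section{Introduction}

When logged actions were influenced by variables missing from the log, the value
of a new policy is not identified. Sensitivity analysis then reports the
smallest value compatible with a limited amount of confounding, for example
under the marginal sensitivity model of \citet{tan}. A tight bound requires the
unknown importance weights to have conditional mean one given the action and the
context \citep{dg}.

\citet{ihk} replace this requirement by $D$ empirical moment constraints, built
for instance from kernel principal components. The resulting KCMC estimator is
the value of one convex program. It applies to box constraints and, more
generally, to their conditional $f$-constraints.

\subsection{Motivation}

The rank $D$ has two effects. Raising it moves the population bound toward the
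bound with all conditional moment constraints. It also lets the dual problem fit
the noise in the rewards, which pushes the estimated lower bound upward. The
second effect is an error in the unsafe direction.

\citet{ihk} describe this error at the two ends of the range. For a fixed basis
and $n\to\infty$, they derive the bias $\tr(V^{-1}J)/(2n)$, where $V$ is the
Hessian of the dual risk and $J$ is the covariance of the score. They subtract
it to obtain an information criterion, and note that their multiplier is half
that of \citet{kk}. At full rank, they observe that the estimator equals the
inverse probability weighting (IPW) estimator, so the whole allowance for
confounding is gone.

A search over ranks passes through the range in between, where the trailing
principal components may be supported on very few observations and a quadratic
expansion has no justification. We therefore ask: \emph{what is the largest
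error that $D$ constraints can cause on $n$ observations, over all choices of
the kernel?}

\subsection{Contributions}

We assign each observation a cost $c_i$ that depends on its reward distribution
and on the sensitivity model, but not on the basis. For box constraints, the
worst $D$ constraints are those that fix the weights of the $D$ costliest
observations, and the worst rewards are asymmetric Laplace
(Theorem~\ref{thm:box}). The worst-case bias is exactly the sum of the $D$
largest costs divided by $n$. For log-concave rewards with equal costs, this is
twice the asymptotic bias. The theorem makes no assumption on eigenvalues,
leverages, the Hessian, or the ratio $D/n$. It is also a sharp finite-sample
Wilks theorem for linear quantile regression with an arbitrary design, and to
our knowledge it is new in that form too.

For the mean, integrability and a positive density near the quantile suffice,
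and every correctly specified basis pays the order $D/n$
(Proposition~\ref{prop:mean}). For general conditional $f$-constraints, the
divergence budget counts as one more constraint (Theorem~\ref{thm:f}). Finally,
a penalty $\beta cD/n$, with $c$ the largest cost, keeps the overshoot of a
data-selected rank at order $1/n$ for all kernels if and only if $\beta>1$
(Theorem~\ref{thm:rank}). The asymptotic correction corresponds to $\beta=1/2$.

\subsection{Related works}

The sign of the bias of an in-sample optimum is classical in stochastic
programming \citep{mmw}. In sensitivity analysis, \citet{dgk} avoid this bias by
cross-fitting, which gives a different estimator. We study the value of the
convex program itself.

Under box constraints our statistic is the likelihood ratio statistic of
quantile regression, which has a chi-square limit for fixed $D$ \citep{km}.
Nonasymptotic Wilks theorems were proved by \citet{bm} for bounded losses under
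margin and complexity conditions, and by \citet{swh} for quantile regression
under regularity conditions on the design. They do not identify an extremal law.
Two results for other models are closest in spirit. \citet{agrawal} bounds the
moment generating function of the multinomial likelihood ratio by that of a
chi-square with doubled degrees of freedom. \citet{cpz} show that for logistic
regression with $n\ge D\ge3$, the worst $(1-\delta)$-quantile over all designs
has order $D\log(en/D)+\log(1/\delta)$. In our problem there is no logarithmic
factor, and we obtain the exact constant.

Several ideas in the proofs come from earlier work. \citet{dfm} bound the
expected value of a linear program with random costs and $D$ equality
constraints by a sum of $D$ terms, and our mean bound is an analogue of theirs.
The linear programming dual is that of regression rank scores \citep{gj}, and
identity \eqref{eq:knight} is a form of the identity of \citet{knight}. It is
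known that the potential of a log-concave density exceeds its minimum by at most
a gamma variable; see \citet{fmw} for moment and Chernoff versions. What we add
is a monotonicity that transfers this fact to rewards whose likelihood is
unrelated to the loss, a change of variables that handles unequal costs and
misspecification, and a reduction of general $f$ to the box case.

\subsection{Organization of the paper}

Section~\ref{sec:setting} defines the estimator and the costs.
Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion}
lists what remains open. The proofs are in Appendix~\ref{app}.

\section{Problem Settings and Proposed Method}\label{sec:setting}

\subsection{The KCMC estimator}

We observe i.i.d.\ triples $(Y_i,T_i,X_i)$ of reward, action and context. As in
\citet{ihk}, the observational probability $p_\obs(t|x)$ is known. For a target
policy $\pi$, put $r_i=\pi(T_i|X_i)Y_i/p_\obs(T_i|X_i)$.

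We call $(T_i,X_i)_{i\le n}$ the \emph{design}. The basis functions take values
$\psi_i\in\R^D$ at the design points, where $D\le n$. They may depend on the
design in any way, as kernel principal components do, but not on the rewards.
\emph{Unless we say otherwise, $\PP$ and $\E$ are conditional on the design.}
Thus the $r_i$ are independent and the $\psi_i$ are fixed.

A conditional $f$-constraint consists of a budget $\gamma$ and closed convex
functions $f_i=f_{T_i,X_i}$ with $f_i(1)=0$ and $f_i=\infty$ on $(-\infty,0)$.
The KCMC estimator minimizes $n^{-1}\sum_i w_ir_i$ subject to
$\sum_i f_i(w_i)\le n\gamma$ and $\sum_i(w_i-1)\psi_i=0$. We use its dual form
\citep[Section~3.1]{ihk},
\begin{equation}\label{eq:dual}
\hat V_D=-\inf_\theta\frac1n\sum_i\ell_i(\theta),\qquad
\ell_i(\theta)=\lambda\gamma-\eta^\top\psi_i
+\lambda f_i^*\Big(\frac{\eta^\top\psi_i-r_i}{\lambda}\Big),
\end{equation}
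where $\theta=(\lambda,\eta)\in(0,\infty)\times\R^D$ and $f_i^*$ is the convex
conjugate.

For \emph{box constraints} $a_i\le w_i\le b_i$ with $0\le a_i<1<b_i$, write
\[
\omega_i=b_i-a_i,\qquad \tau_i=\frac{1-a_i}{\omega_i},\qquad
\rho_\tau(e)=\tau e_++(1-\tau)e_-,\qquad \rho_i=\omega_i\rho_{\tau_i}.
\]
With $S=\{(\eta^\top\psi_i)_{i\le n}:\eta\in\R^D\}$, the dual becomes
\[
\hat V_D=\frac1n\sum_i r_i-\min_{v\in S}\frac1n\sum_i\rho_i(r_i-v_i).
\]
The first term is the IPW estimator and the second is the allowance for
confounding. Let $q_i$ be a conditional $\tau_i$-quantile of $r_i$, and define
the oracle
\[
\hat V^\orc=\frac1n\sum_i\big[r_i-\rho_i(r_i-q_i)\big].
\]
Unconditionally, this is an i.i.d.\ average. Its mean is $V^\CMC$, the
population bound with all conditional moment constraints \citep{dg,ihk}. Our
object is the overfit
\begin{equation}\label{eq:delta}
\Delta_D=n(\hat V_D-\hat V^\orc)
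=\sum_i\rho_i(r_i-q_i)-\min_{v\in S}\sum_i\rho_i(r_i-v_i).
\end{equation}
The basis is \emph{correctly specified} if $q\in S$, and then $\Delta_D\ge0$.

\subsection{The cost of an observation}

\begin{definition}\label{def:cost}
For a random variable $r$, a point $q$ and a level $\tau\in(0,1)$, let
$\kappa(r;q,\tau)\in[0,\infty]$ be the infimum of all $\kappa>0$ such that
\begin{equation}\label{eq:tail}
\PP(r>q+s)\le(1-\tau)e^{-\tau s/\kappa},\qquad
\PP(r<q-s)\le\tau e^{-(1-\tau)s/\kappa}\qquad(s\ge0).
\end{equation}
Under box constraints, the \emph{cost} of observation $i$ is
$c_i=\omega_i\,\kappa(r_i;q_i,\tau_i)$. We order the costs as
$c_{(1)}\ge\dots\ge c_{(n)}$ and put $c_{(j)}=0$ for $j>n$.
\end{definition}

\begin{example}[Log-concave rewards]\label{ex:lc}
Let $r$ have a log-concave density $p$, distribution function $F$ and standard
deviation $\sigma$, and let $\tau=F(q)$. Both $\log F$ and $\log(1-F)$ are
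concave, so they lie below their tangents at $q$. This gives \eqref{eq:tail}
with $\kappa=\tau(1-\tau)/p(q)$, and letting $s\downarrow0$ shows that no
smaller value works. Moreover $p\ge\min(F,1-F)/(\sqrt3\sigma)$
\citep[Proposition~4.1]{bobkov}. Hence
\[
\kappa(r;q,\tau)=\frac{\tau(1-\tau)}{p(q)}\le\sqrt3\,\sigma .
\]
A bound on the conditional variance is therefore enough to bound the cost.
\end{example}

\begin{example}[Densities bounded below]
Let $r$ be supported on an interval on which its density is at least
$\underline p$, and let $\tau=F(q)$. Then
$\PP(r>q+s)\le(1-\tau-\underline p s)_+$, and similarly on the left. Since
$1-x\le e^{-x}$, we get $\kappa(r;q,\tau)\le\tau(1-\tau)/\underline p$.
\end{example}

\begin{example}[Marginal sensitivity model]
In Tan's model with parameter $\Gamma>1$, we have
$\omega_i=(1-p_i)(\Gamma-\Gamma^{-1})$ and $\tau_i=1/(1+\Gamma)$, where
$p_i=p_\obs(T_i|X_i)$. If $Y_i$ has a log-concave conditional density with value
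$g_i$ at its $\tau_i$-quantile, then
\[
c_i=\frac{\Gamma-1}{\Gamma+1}\cdot\frac{\pi(T_i|X_i)(1-p_i)}{p_i\,g_i}.
\]
\end{example}

\subsection{Corrected estimators}

For a rank chosen in advance, we propose $\hat V_D-n^{-1}\sum_{j\le D}c_{(j)}$.
To choose the rank from the data, take bases with spans $S_1,\dots,S_n$, where
$\dim S_D\le D$, and a number $c\ge c_{(1)}$, $c>0$, that does not depend on the
rewards. Define
\begin{equation}\label{eq:select}
\tilde V_\beta=\max_{1\le D\le n}\Big\{\hat V_D-\frac{\beta cD}{n}\Big\}.
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables and put
$G_D=\xi_1+\dots+\xi_D$, so that $2G_D\sim\chi^2_{2D}$. We write $A\preceq B$ if
$\PP(A>x)\le\PP(B>x)$ for all $x$.

\subsection{The worst case under box constraints}

The next theorem concerns only the right side of \eqref{eq:delta}, so it applies
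to any weighted linear quantile regression.

\begin{theorem}[Sharp finite-sample Wilks theorem]\label{thm:box}
Let $r_1,\dots,r_n$ be independent. Let $\omega_i>0$, $\tau_i\in(0,1)$ and
$q_i\in\R$ be such that all costs $c_i$ are finite. Let $S\subseteq\R^n$ be any
linear subspace of dimension at most $D$.
\begin{enumerate}
\item[(a)] For $0\le t<1/c_{(1)}$,
\[
\E e^{t\Delta_D}\le\prod_{j=1}^D\frac1{1-tc_{(j)}},
\qquad\text{and}\qquad \E\Delta_D\le\sum_{j=1}^Dc_{(j)}.
\]
\item[(b)] If $q\in S$, then $0\le\Delta_D\preceq c_{(1)}G_D$. For arbitrary
$q$, we have $\Delta_D\preceq c_{(1)}G_{D+1}$.
\item[(c)] Fix any $D\le n$, any $\omega_i$ and $\tau_i$, and any $c_i>0$. Let
$S$ be spanned by the coordinate vectors of the $D$ costliest observations, let
$q\in S$, and let $r_i-q_i$ have the log-concave density proportional to
$e^{-\rho_i(\cdot)/c_i}$. Then the costs are the $c_i$, and $\Delta_D$ has the
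law of $\sum_{j\le D}c_{(j)}\xi_j$. Thus (a) holds with equality, and so does
the first domination in (b) when the costs are equal.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:box}.
\end{proof}

Averaging (a) over the design shows that the mean of
$\hat V_D-n^{-1}\sum_{j\le D}c_{(j)}$ is at most $V^\CMC$, for every kernel and
every rank. Chernoff's method gives the explicit tail bound
\[
\PP\Big(\Delta_D>\sum_{j\le D}c_{(j)}
+\Big(2x\sum_{j\le D}c_{(j)}^2\Big)^{1/2}+c_{(1)}x\Big)\le e^{-x}.
\]
The subspace in (c) is a leading eigenspace of a diagonal Gram matrix. At $D=n$,
every kernel with a nonsingular Gram matrix is extremal.

\begin{example}[Comparison with the information criterion]\label{ex:gic}
Suppose the rewards are log-concave, the basis is correctly specified, and all
costs equal $c$. Let $p_{r_i}$ be the density of $r_i$. The conditional versions
of the matrices of \citet{ihk} are
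\[
V=\frac1n\sum_i\omega_ip_{r_i}(q_i)\psi_i\psi_i^\top,\qquad
J=\frac1n\sum_i\omega_i^2\tau_i(1-\tau_i)\psi_i\psi_i^\top .
\]
By Example~\ref{ex:lc}, $J=cV$. Their correction is therefore $cD/(2n)$, and
their expansion gives $2\Delta_D/c\to\chi^2_D$ in law for a fixed regular basis.
Theorem~\ref{thm:box} gives
\[
2\Delta_D/c\preceq\chi^2_{2D}\qquad\text{for every basis, every $D$ and every $n$.}
\]
So twice their correction is always sufficient, and no smaller multiple is.
\end{example}

\begin{remark}[With unequal costs, no multiple of the trace is sufficient]
Take $n=2$, $\rho_i=|\cdot|$, $\psi=(1,\frac12)$, and centered Laplace rewards
with costs $1$ and $\epsilon$. Then $\Delta_1=|r_1|+|r_2|-|r_2-r_1/2|$, so
$\E\Delta_1\to\frac12$ as $\epsilon\to0$. However,
$\tr(V^{-1}J)=5\epsilon/(4\epsilon+1)\to0$.
\end{remark}

\begin{remark}[The role of the assumption]
If $\tau=\frac12$ and $r-q$ is symmetric, the cost is exactly the smallest $c$
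for which $\Delta_1\preceq cG_1$ holds with one observation and $S=\R$. In that
case, the inequality for a single observation implies it for all $n$, $D$ and
$S$. Some assumption is needed: for fair signs $r_i=\pm1$, $\rho_i=|\cdot|$ and
$\psi_i=1$, the cost is infinite and $\Delta_1=|\sum_ir_i|$ has order $\sqrt n$.
\end{remark}

For the mean, the exponential tails in \eqref{eq:tail} can be dropped. There is
also a lower bound of the same order for every correctly specified basis.

\begin{proposition}[The order $D/n$ is universal]\label{prop:mean}
Let the $r_i$ be independent and integrable, with densities and
$\PP(r_i\le q_i)=\tau_i$.
\begin{enumerate}
\item[(a)] If the density of $r_i$ is at least $\underline p_i>0$ on
$[q_i-\delta_i,q_i+\delta_i]$, then the bound on $\E\Delta_D$ in
Theorem~\ref{thm:box}(a) holds with $c_i$ replaced by
\[
\frac{\omega_i}{\underline p_i}
\max\Big\{\tau_i(1-\tau_i),\ \frac{\E|r_i-q_i|}{\delta_i}\Big\}.
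\]
\item[(b)] If $\tau_i=\tau$ for all $i$, $q\in S$, $\dim S=D$, and each
$\omega_ir_i$ has density at most $\bar p$, then
$\E\Delta_D\ge\tau^2(1-\tau)^2D/(2\bar p)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:mean}.
\end{proof}

\subsection{General conditional $f$-constraints}

For general $f$, the loss in \eqref{eq:dual} is no longer piecewise linear, and
the multiplier $\lambda$ is fitted along with $\eta$. We compare $\hat V_D$ with
the KCMC bound of the population in which $(T,X)$ is uniform on the design.

\begin{condition}\label{cond}
Each $r_i$ has a continuous distribution function $F_i$. There is a
$\theta^\circ=(\lambda^\circ,\eta^\circ)$ with $\lambda^\circ>0$ and every
$\ell_i(\theta^\circ)$ integrable, for which the following holds. On
$I_i=\{y:0<F_i(y)<1\}$, let $w_i^\circ(y)$ be the right-continuous version of
the nonincreasing function
$(f_i^*)'\big((\eta^{\circ\top}\psi_i-y)/\lambda^\circ\big)$. Then
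$w_i^\circ(r_i)$ and $f_i(w_i^\circ(r_i))$ are integrable, and
\[
\sum_i\E[w_i^\circ(r_i)-1]\,\psi_i=0,\qquad
\sum_i\E f_i(w_i^\circ(r_i))=n\gamma .
\]
\end{condition}

These equations are the first-order conditions for minimizing
$\sum_i\E\ell_i(\theta)$. For continuous integrable rewards and Lipschitz
$f_i^*$, they hold at any minimizer with $\lambda^\circ>0$, by differentiation
under the expectation. The KCMC bound of this population is
$V_D^\circ=-n^{-1}\sum_i\E\ell_i(\theta^\circ)$.

Let $\mu_i$ be the measure $-\mathrm dw_i^\circ$ on $I_i$, and now define the
cost by
\begin{equation}\label{eq:fcost}
c_i=\int_{I_i}\kappa\big(r_i;y,F_i(y)\big)\,\mu_i(\mathrm dy).
\end{equation}
For a correctly specified box model, the worst-case weight has a single jump of
size $\omega_i$ at $q_i$, so \eqref{eq:fcost} agrees with
Definition~\ref{def:cost}.

\begin{theorem}[General $f$-constraints]\label{thm:f}
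Assume Condition~\ref{cond} and that the costs \eqref{eq:fcost} are finite. Put
$\Delta^\circ=\sum_i\ell_i(\theta^\circ)-\inf_\theta\sum_i\ell_i(\theta)\ge0$.
For $0\le t<1/c_{(1)}$ and every nondecreasing convex $\phi\ge0$,
\[
\E e^{t\Delta^\circ}\le\prod_{j=1}^{D+1}\frac1{1-tc_{(j)}},\qquad
\E\phi(\Delta^\circ)\le\E\phi(c_{(1)}G_{D+1}).
\]
Moreover, $0\le\E\hat V_D-V_D^\circ\le n^{-1}\sum_{j\le D+1}c_{(j)}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:f}.
\end{proof}

\begin{example}[Bounded weights]
The asymptotic theory of \citet{ihk} assumes that $f^*$ is Lipschitz, which
means that $f_i$ is infinite outside an interval $[a_i,b_i]$. Then
$\mu_i(I_i)\le b_i-a_i$. If $r_i$ is log-concave with standard deviation
$\sigma_i$, Example~\ref{ex:lc} and Theorem~\ref{thm:f} give
\[
0\le\E\hat V_D-V_D^\circ\le\frac{\sqrt3\,(D+1)}{n}\max_i\,(b_i-a_i)\sigma_i .
\]
The right side does not depend on the divergence, the budget or the kernel.
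\end{example}

\subsection{Rank selection}

We return to box constraints. The specification error of the $D$th basis on the
design is
\[
\varepsilon_D=\min_{v\in S_D}\frac1n\sum_i
\E\big[\rho_i(r_i-v_i)-\rho_i(r_i-q_i)\big]\ge0 .
\]

\begin{theorem}[The critical penalty]\label{thm:rank}
Let $\tilde V_\beta$ be as in \eqref{eq:select}.
\begin{enumerate}
\item[(a)] Let $\beta>1$ and $\varrho=\beta e^{1-\beta}<1$. For all bases, all
$n$ and all $x\ge0$,
\[
\PP\Big(\tilde V_\beta>\hat V^\orc+\frac{cx}{n}\Big)
\le\frac{\varrho}{1-\varrho}\,e^{-(1-1/\beta)x}.
\]
For $\beta=2$ we also have
\[
\E|\tilde V_2-\hat V^\orc|
\le\min_{1\le D\le n}\Big\{\varepsilon_D+\frac{(2D+6)c}{n}\Big\}.
\]
\item[(b)] Let the rewards be as in Theorem~\ref{thm:box}(c), with $q=0$ and a
fixed common cost $c$. If $\beta<1$ and $S_n=\R^n$, then
$\tilde V_\beta-\hat V^\orc\ge(1-\beta)c+o_p(1)$. If $\beta=1$ and $S_D$ is
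spanned by the first $D$ coordinate vectors, then
$\sqrt n(\tilde V_1-\hat V^\orc)\to c\,|N(0,1)|$ in law.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rank}.
\end{proof}

In (b), the true allowance for confounding is $\E\rho_i(r_i)=c$. By
Example~\ref{ex:gic}, $\beta=\frac12$ is the criterion of \citet{ihk} computed
with the exact $V$ and $J$. Maximizing it over all ranks therefore gives up,
asymptotically, at least half of the allowance, for every kernel with a
nonsingular Gram matrix. The unhalved penalty $\beta=1$ is valid at each fixed
rank, but after selection it can leave an error as large as the standard error.

\begin{example}[Confidence bounds after selection]
Here probabilities are unconditional. Suppose the summand of $\hat V^\orc$ has
variance $\sigma^2\in(0,\infty)$. If $c=o_p(\sqrt n)$, then (a) and the central
limit theorem show that $\tilde V_2-z_{1-\alpha}\sigma/\sqrt n$ is an
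asymptotically valid $1-\alpha$ lower confidence bound for $V^\CMC$, for any
sequence of kernels. Suppose further that $c=O_p(1)$ and that some ranks
$D_n=o(\sqrt n)$ have $\varepsilon_{D_n}=o_p(n^{-1/2})$. Then
$\sqrt n(\tilde V_2-V^\CMC)\to N(0,\sigma^2)$ in law, although $D_n$ is not
known to the procedure.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Under box constraints, the worst-case overfit of $D$ moment constraints is that
of fixing the weights of the $D$ costliest observations. For log-concave rewards
with equal costs, this doubles the degrees of freedom of the asymptotic theory
and determines the critical penalty for rank selection.

The results have limits. Using the corrections requires an upper bound on the
costs. Theorem~\ref{thm:f} is conditional on the design, and we do not claim
that its constant is optimal for a given smooth $f$. Its costs can be infinite
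when both weights and rewards are unbounded, as for the Pearson divergence with
Gaussian rewards. We also leave open whether
$\Delta_D\preceq\sum_{j\le D}c_{(j)}\xi_j$ holds for a correctly specified basis
with unequal costs.

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:box}}\label{app:box}

Condition \eqref{eq:tail} remains true when $\kappa$ is increased, and it holds
at the infimum when that is positive. The proof uses only that \eqref{eq:tail}
holds with $\kappa=c_i/\omega_i$. So we may assume that all $c_i>0$ and recover
zero costs by a limit. Put $e_i=r_i-q_i$ and $d=\dim S$. For $z\in\R^n$ define
\[
W(z)=\sum_i\rho_i(z_i)-\min_{v\in S-q}\sum_i\rho_i(z_i-v_i),
\]
so that $\Delta_D=W(e)$.

\paragraph{Step 1: reduction to asymmetric Laplace rewards.}
Let $K=\{u\in S^\perp:-\omega_i(1-\tau_i)\le u_i\le\omega_i\tau_i\ \forall i\}$.
By linear programming duality, the minimum in $W(z)$ equals
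$\max_{u\in K}u^\top(z+q)$. Hence
\begin{equation}\label{eq:lp}
W(z)=\min_{u\in K}\Big\{\sum_i\big[(\omega_i\tau_i-u_i)(z_i)_+
+(\omega_i(1-\tau_i)+u_i)(z_i)_-\big]-u^\top q\Big\}.
\end{equation}
The coefficients of $(z_i)_+$ and $(z_i)_-$ are nonnegative on $K$. So
$W(z)\le W(z')$ whenever $(z_i)_+\le(z_i')_+$ and $(z_i)_-\le(z_i')_-$ for all
$i$.

Let $Z_i$ have density proportional to $e^{-\rho_i(\cdot)/c_i}$. Integration
shows that $Z_i$ satisfies \eqref{eq:tail} with equality, for $q=0$,
$\tau=\tau_i$ and $\kappa=c_i/\omega_i$. Thus the distribution function of $e_i$
is at least that of $Z_i$ on $[0,\infty)$, and at most that of $Z_i$ on
$(-\infty,0)$. Generate $e_i$ and $Z_i$ by applying their quantile functions to
the same uniform variable, independently over $i$. Then
$(e_i)_\pm\le(Z_i)_\pm$, and so $W(e)\le W(Z)$. It remains to bound $W(Z)$.

\paragraph{Step 2: proof of (a).}
For $\epsilon>0$ let
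$\rho_i^\epsilon(z)=\omega_i[(\tau_i-\frac12)z+\frac12\sqrt{z^2+\epsilon^2}]$.
This function is smooth and coercive, has a positive second derivative, and
satisfies $\rho_i\le\rho_i^\epsilon\le\rho_i+\omega_i\epsilon/2$. Let $v(z)$ be
the unique minimizer of $\sum_i\rho_i^\epsilon(z_i-v_i)$ over $v\in S-q$. With
$C=\sum_i\omega_i/2$, we have
\begin{equation}\label{eq:approx}
\sum_i\big[\rho_i(z_i)-\rho_i(z_i-v_i(z))\big]\ge W(z)-C\epsilon .
\end{equation}
The first-order condition says that the vector $u(z)$ with coordinates
$(\rho_i^\epsilon)'(z_i-v_i(z))$ lies in $S^\perp$. Put $\Theta=\diag(tc_i)$,
whose diagonal entries lie in $[0,1)$, and define
\[
M(z)=z-\Theta v(z).
\]

\emph{The map $M$ is injective.} Suppose $M(z)=M(z')$, and write $v,v',u,u'$ for
the corresponding vectors. Then $(z-v)-(z'-v')=-(I-\Theta)(v-v')$. Since
$(\rho_i^\epsilon)'$ is strictly increasing, $(u_i-u_i')(v_i-v_i')<0$ whenever
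$v_i\ne v_i'$. These products sum to zero, because $u-u'\in S^\perp$ and
$v-v'\in S$. So $v=v'$, and then $z=z'$.

\emph{Its Jacobian is bounded below.} Let
$\Lambda=\diag\big((\rho_i^\epsilon)''(z_i-v_i(z))\big)$, and let the columns of
$\Psi$ be a basis of $S$. By the implicit function theorem, $v$ is smooth, with
derivative
\[
\Psi(\Psi^\top\Lambda\Psi)^{-1}\Psi^\top\Lambda
=\Lambda^{-1/2}OO^\top\Lambda^{1/2}.
\]
Here the columns of the $n\times d$ matrix $O$ are an orthonormal basis of
$\Lambda^{1/2}S$. Since diagonal matrices commute,
\[
\det M'(z)=\det(I_n-\Theta OO^\top)=\det\big(O^\top(I_n-\Theta)O\big)
\ge\prod_{j=1}^d(1-tc_{(j)})\ge\prod_{j=1}^D(1-tc_{(j)}).
\]
The first inequality is Cauchy interlacing: the $j$th smallest eigenvalue of a
compression is at least the $j$th smallest eigenvalue of the matrix. If $d=0$,
then $M$ is a translation and the determinant is one.

\emph{It increases the density.} The $i$th coordinate of $M(z)$ is
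$(1-tc_i)z_i+tc_i(z_i-v_i(z))$. Convexity of $\rho_i$ and \eqref{eq:approx} give
\[
\sum_i\frac{\rho_i(M_i(z))}{c_i}
\le\sum_i\frac{\rho_i(z_i)}{c_i}-t\big(W(z)-C\epsilon\big).
\]
If $p_Z$ is the density of $Z$, this says that
$e^{tW(z)}p_Z(z)\le e^{tC\epsilon}p_Z(M(z))$.

Combining the three facts with the change of variables formula,
\[
\E e^{tW(Z)}\prod_{j=1}^D(1-tc_{(j)})
\le e^{tC\epsilon}\int p_Z(M(z))\det M'(z)\,\mathrm dz\le e^{tC\epsilon}.
\]
Let $\epsilon\downarrow0$ to get the first bound in (a). The function $W$ is
Lipschitz, so $W(Z)$ is integrable. Jensen's inequality gives
$t\,\E W(Z)\le-\sum_{j\le D}\log(1-tc_{(j)})$. Divide by $t$ and let
$t\downarrow0$ to get the second bound.

\paragraph{Step 3: proof of (b).}
Let $q\in S$, so that $S-q=S$. The case $d=0$ is trivial. Apply Step~1 with
every $c_i$ raised to $c=c_{(1)}$. Then $Z$ has density proportional to
$e^{-\Phi}$, where $\Phi(z)=\sum_i\rho_i(z_i)/c$ is convex and coercive.

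Condition on the projection of $Z$ onto $S^\perp$. Then $Z$ has density
proportional to $e^{-\Phi}$ on a translate of $S$, and
$W(Z)/c=\Phi(Z)-\Phi(z_0)$, where $z_0$ minimizes $\Phi$ on that translate.
Condition also on the direction of $Z-z_0$. The radius $R=\|Z-z_0\|$ then has
density proportional to $s^{d-1}e^{-\varphi(s)}$ on $(0,\infty)$, and
$W(Z)/c=\varphi(R)$. Here $\varphi$ is convex, nondecreasing and unbounded, with
$\varphi(0)=0$.

Given $x>0$, choose $s_0$ with $\varphi(s_0)=x$. By convexity,
$\varphi(s)\le xs/s_0$ for $s\le s_0$, and $\varphi(s)\ge xs/s_0$ for
$s\ge s_0$. Under the conditional law, therefore,
\[
\frac{\PP(R>s_0)}{\PP(R\le s_0)}
\le\frac{\int_{s_0}^\infty s^{d-1}e^{-xs/s_0}\,\mathrm ds}
{\int_0^{s_0}s^{d-1}e^{-xs/s_0}\,\mathrm ds}
=\frac{\PP(G_d>x)}{\PP(G_d\le x)}.
\]
Since $\varphi(R)>x$ implies $R>s_0$, we obtain $W(Z)\preceq cG_d\preceq cG_D$.
For arbitrary $q$, replacing $S$ by $S+\R q$ can only increase $\Delta_D$, and
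it adds at most one dimension.

\paragraph{Step 4: proof of (c).}
Equality in \eqref{eq:tail} shows that the costs are the $c_i$. The minimization
in \eqref{eq:delta} sets the $D$ chosen residuals to zero and leaves the others
unchanged. So $\Delta_D$ is the sum of $\rho_i(Z_i)$ over the chosen indices.
The variables $\rho_i(Z_i)/c_i$ are independent and standard exponential. \qed

\subsection{Proof of Proposition~\ref{prop:mean}}\label{app:mean}

\paragraph{(a)}
Let $c_i=\omega_i\kappa_i$ be the constant in the statement, and take $Z_i$ as
in Step~1, now independent of $e$. We claim that
\begin{equation}\label{eq:icv}
\E\min\{(e_i)_\pm,s\}\le\E\min\{(Z_i)_\pm,s\}\qquad(0<s\le\infty).
\end{equation}
We drop the index and treat the positive parts; the negative parts are
symmetric. For $0\le y\le\delta$,
\[
\PP(e>y)\le1-\tau-\underline py\le(1-\tau)e^{-\tau y/\kappa}=\PP(Z>y),
\]
because $\kappa\ge\tau(1-\tau)/\underline p$. Let $y_0\in[\delta,\infty]$ solve
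$\PP(Z>y_0)=1-\tau-\underline p\delta$. Then $\PP(e>y)\le\PP(Z>y)$ for all
$0\le y\le y_0$, and integration gives \eqref{eq:icv} for $s\le y_0$. For
$s>y_0$, use $\E\min\{Z_+,y_0\}=\kappa\underline p\delta/\tau\ge\E|e|$.

Fix all coordinates of $z$ except $z_i$. By \eqref{eq:lp}, $W(z)$ is a constant
plus $A_1((z_i)_+)+A_2((z_i)_-)$, where $A_1$ and $A_2$ are piecewise linear,
concave, nondecreasing and zero at zero. Such functions are nonnegative
combinations of the functions $\min\{\cdot,s\}$ with $0<s\le\infty$. So by
\eqref{eq:icv}, replacing $e_i$ by $Z_i$ does not decrease the expectation of
$W$. Doing this for each $i$ gives $\E W(e)\le\E W(Z)$, and Step~2 bounds the
right side.

\paragraph{(b)}
Since $\rho_\tau(e)=\tau e+(-e)_+$, we have the identity
\begin{equation}\label{eq:knight}
\rho_\tau(e-v)-\rho_\tau(e)=v(\one_{e<0}-\tau)+B(e,v),\qquad
B(e,v)=(v-e)_+-(v-e)\one_{e<0}\ge0 .
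\end{equation}
Rescaling the $i$th coordinate by $\omega_i$, we may assume $\omega_i=1$. Let
$P$ be the orthogonal projection onto $S$. Put $u_i=\tau-\one_{e_i<0}$ and
$v=sPu$ for some $s>0$. Then
\[
\Delta_D\ge u^\top v-\sum_iB(e_i,v_i),\qquad \E u^\top v=s\tau(1-\tau)D .
\]
The variable $\zeta_i=\sum_{j\ne i}P_{ij}u_j$ is centered and independent of
$e_i$, and $\E\zeta_i^2\le(P_{ii}-P_{ii}^2)/4$. On $\{e_i\ge0\}$ we have
$v_i=s(P_{ii}\tau+\zeta_i)$ and $B(e_i,v_i)=(v_i-e_i)_+$. On $\{e_i<0\}$ we have
$v_i=s(P_{ii}(\tau-1)+\zeta_i)$ and $B(e_i,v_i)=(e_i-v_i)_+$. Integrating over
$e_i$ first,
\[
\E B(e_i,v_i)\le\frac{\bar ps^2}{2}
\Big[P_{ii}^2\big(\tau^2+(1-\tau)^2\big)+2\E\zeta_i^2\Big]
\le\frac{\bar ps^2}{2}P_{ii}.
\]
Hence $\E\Delta_D\ge D[s\tau(1-\tau)-\bar ps^2/2]$. Take
$s=\tau(1-\tau)/\bar p$. \qed

\subsection{Proof of Theorem~\ref{thm:f}}\label{app:f}

We bound the change in each loss from below by a mixture of check losses. We
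then draw one component of the mixture independently for each observation.

\paragraph{Step 1: a mixture of check losses.}
Fix $\theta=(\lambda,\eta)$ and drop the index $i$. Put
$m=\eta^{\circ\top}\psi$, $k=\lambda/\lambda^\circ$, and
\[
h(y)=\lambda^\circ f^*\Big(\frac{m-y}{\lambda^\circ}\Big),\qquad
v(y)=(\eta-\eta^\circ)^\top\psi+(k-1)(y-m).
\]
The convex function $h$ is finite at $r$ almost surely, so it is finite on $I$.
On $I$, its right derivative is $-w^\circ$ and its second derivative is the
measure $\mu$. Almost surely, $r$ lies in $I$ and is not an atom of $\mu$. For
such $r$ and every $r'\in\R$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
h(r')\ge h(r)+w^\circ(r)(r-r')
+\int_I\big[(y-r')_+-(y-r')\one_{r<y}\big]\mu(\mathrm dy).
\end{equation}
This is an equality for $r'\in I$. For $r'\notin I$, it omits only the
nonnegative contribution of the curvature of $h$ outside $I$.

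Take $r'=m-(\eta^\top\psi-r)/k$. Then
$\lambda f^*((\eta^\top\psi-r)/\lambda)=kh(r')$ and $k(y-r')=v(y)-(r-y)$.
Multiplying \eqref{eq:taylor} by $k$ yields
\begin{equation}\label{eq:AB}
\ell(\theta)-\ell(\theta^\circ)\ge A(r)+\int_IB\big(r-y,v(y)\big)\mu(\mathrm dy),
\end{equation}
where $B$ is defined in \eqref{eq:knight} and
\begin{align*}
A(y)&=(\lambda-\lambda^\circ)\gamma-(\eta-\eta^\circ)^\top\psi
+(k-1)h(y)+w^\circ(y)v(y)\\
&=(\lambda-\lambda^\circ)\big[\gamma-f(w^\circ(y))\big]
+(\eta-\eta^\circ)^\top\psi\,\big[w^\circ(y)-1\big].
\end{align*}
The second line uses Fenchel's equality
$h(y)+w^\circ(y)(y-m)=-\lambda^\circ f(w^\circ(y))$. By the second line and
Condition~\ref{cond}, $A(r)$ is integrable and $\sum_i\E A_i(r_i)=0$.

In the first line, $h'=-w^\circ$ and $v'=k-1$, so
$\mathrm dA=-v\,\mathrm d\mu$. For an independent copy $\tilde r$ of $r$, it
follows that
\[
A(r)-A(\tilde r)=\int_Iv(y)\big(\one_{r<y}-\one_{\tilde r<y}\big)\mu(\mathrm dy).
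\]
The affine function $v$ changes sign at most once. So the integral of the
absolute value of this integrand is at most $|A(r)|+|A(\tilde r)|$ plus a
constant, and Fubini's theorem applies. Averaging over $\tilde r$ gives
$A(r)=\E A(r)+\int_Iv(y)(\one_{r<y}-F(y))\mu(\mathrm dy)$.

Substitute this in \eqref{eq:AB}, apply \eqref{eq:knight} with $\tau=F(y)$, and
sum over $i$. Almost surely, for all $\theta$,
\begin{equation}\label{eq:mixture}
\sum_i\big[\ell_i(\theta^\circ)-\ell_i(\theta)\big]
\le\sum_i\int_{I_i}\Big[\rho_{F_i(y)}(r_i-y)
-\rho_{F_i(y)}\big(r_i-y-v_i(y)\big)\Big]\mu_i(\mathrm dy).
\end{equation}

\paragraph{Step 2: random thresholds.}
Write $\kappa_i(y)=\kappa(r_i;y,F_i(y))$. This function is positive on $I_i$,
and it is measurable because \eqref{eq:tail} need only be checked at rational
$s$. Indices with $c_i=0$ have $\mu_i=0$ and can be dropped from the right side
of \eqref{eq:mixture}. For the other indices, draw $y_i$ from the probability
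measure $\kappa_i(y)\mu_i(\mathrm dy)/c_i$, independently of each other and of
the rewards. Define
\[
\omega_i=\frac{c_i}{\kappa_i(y_i)},\qquad \tau_i=F_i(y_i),\qquad e_i=r_i-y_i .
\]
The vector $(v_i(y_i))_i$ is linear in $\theta-\theta^\circ$. It therefore lies
in a subspace $S_y$ of dimension at most $D+1$ that does not depend on the
rewards or on $\theta$. Let
\[
\Delta'=\max_{v\in S_y}\sum_i\omega_i
\big[\rho_{\tau_i}(e_i)-\rho_{\tau_i}(e_i-v_i)\big].
\]
The right side of \eqref{eq:mixture} is the expectation over $y$ of this sum at
$v=(v_i(y_i))_i$. Taking the supremum over $\theta$ gives
$\Delta^\circ\le\E[\Delta'\mid r]$. By Jensen's inequality,
$\E\phi(\Delta^\circ)\le\E\phi(\Delta')$ for every nondecreasing convex
$\phi\ge0$.

Given $y$, the $e_i$ are independent, and their costs are
$\omega_i\kappa(e_i;0,\tau_i)=c_i$. Apply Theorem~\ref{thm:box}(a) and (b) to
$\Delta'$ conditionally on $y$, with $q=0$ and $D+1$ in place of $D$. This
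proves the two displayed bounds and $\E\Delta^\circ\le\sum_{j\le D+1}c_{(j)}$.
Finally, $\E\Delta^\circ=n(\E\hat V_D-V_D^\circ)$. \qed

\subsection{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

Put $H_\beta=n(\tilde V_\beta-\hat V^\orc)=\max_D(\Delta_D-\beta cD)$.

\paragraph{(a)}
Theorem~\ref{thm:box}(a) with $t=(1-1/\beta)/c$ gives
$\E e^{t\Delta_D}\le\beta^D$. By Markov's inequality,
$\PP(\Delta_D>c(\beta D+x))\le\varrho^De^{-(1-1/\beta)x}$. Summing over $D\ge1$
proves the tail bound.

For $\beta=2$ we have $\varrho/(1-\varrho)=2/(e-2)<3$. Hence
\[
\E(H_2)_+\le c\int_0^\infty\min\{1,3e^{-x/2}\}\,\mathrm dx=(2+2\log3)c<5c .
\]
For the negative part, fix $D$ and let $v\in S_D$ attain $\varepsilon_D$. Put
$U=\sum_i[\rho_i(r_i-q_i)-\rho_i(r_i-v_i)]$. Then $U\le\Delta_D$ and
$\E U=-n\varepsilon_D$. The variable $U$ is the statistic \eqref{eq:delta} for
the rewards $r_i-v_i$, the quantiles $q_i-v_i$ and the subspace $\{0\}$. So
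Theorem~\ref{thm:box}(b) gives $\E U_+\le c$, and therefore
$\E U_-\le n\varepsilon_D+c$. Since $H_2\ge U-2cD$, we get
$\E(H_2)_-\le n\varepsilon_D+(2D+1)c$. Adding the two parts proves the claim.

\paragraph{(b)}
If $S_n=\R^n$, then $\Delta_n$ has the law of $cG_n$, and
$H_\beta\ge\Delta_n-\beta cn$. The first claim follows from the law of large
numbers. For the coordinate subspaces, $(\Delta_D)_D$ has the law of $(cG_D)_D$.
So $H_1/c$ is the maximum of $n$ steps of a centered random walk with unit
variance. The second claim follows from Donsker's theorem and the reflection
principle. \qed

\begin{thebibliography}{99}

\bibitem[Agrawal(2020)]{agrawal}
R.~Agrawal. Finite-sample concentration of the multinomial in relative entropy.
\emph{IEEE Transactions on Information Theory}, 66, 2020.

\bibitem[Bobkov(1999)]{bobkov}
S.~G. Bobkov. Isoperimetric and analytic inequalities for log-concave
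probability measures. \emph{Annals of Probability}, 27, 1999.

\bibitem[Boucheron and Massart(2011)]{bm}
S.~Boucheron and P.~Massart. A high-dimensional Wilks phenomenon.
\emph{Probability Theory and Related Fields}, 150, 2011.

\bibitem[Chardon et~al.(2026)]{cpz}
H.~Chardon, R.~Pathak and N.~Zhivotovskiy. Beyond modern asymptotics for
log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

\bibitem[Dorn and Guo(2023)]{dg}
J.~Dorn and K.~Guo. Sharp sensitivity analysis for inverse propensity weighting
via quantile balancing. \emph{Journal of the American Statistical Association},
118, 2023.

\bibitem[Dorn et~al.(2025)]{dgk}
J.~Dorn, K.~Guo and N.~Kallus. Doubly-valid/doubly-sharp sensitivity analysis
for causal inference with unmeasured confounding. \emph{Journal of the American
Statistical Association}, 120, 2025.

\bibitem[Dyer et~al.(1986)]{dfm}
M.~E. Dyer, A.~M. Frieze and C.~J.~H. McDiarmid. On linear programs with random
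costs. \emph{Mathematical Programming}, 35, 1986.

\bibitem[Fradelizi et~al.(2016)]{fmw}
M.~Fradelizi, M.~Madiman and L.~Wang. Optimal concentration of information
content for log-concave densities. In \emph{High Dimensional Probability VII},
2016. arXiv:1508.04093.

\bibitem[Gutenbrunner and Jure\v{c}kov\'a(1992)]{gj}
C.~Gutenbrunner and J.~Jure\v{c}kov\'a. Regression rank scores and regression
quantiles. \emph{Annals of Statistics}, 20, 1992.

\bibitem[Ishikawa et~al.(2023)]{ihk}
K.~Ishikawa, N.~He and T.~Kanamori. A convex framework for confounding robust
inference. arXiv:2309.12450, 2023.

\bibitem[Knight(1998)]{knight}
K.~Knight. Limiting distributions for $L_1$ regression estimators under general
conditions. \emph{Annals of Statistics}, 26, 1998.

\bibitem[Koenker and Machado(1999)]{km}
R.~Koenker and J.~A.~F. Machado. Goodness of fit and related inference processes
for quantile regression. \emph{Journal of the American Statistical Association},
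94, 1999.

\bibitem[Konishi and Kitagawa(2008)]{kk}
S.~Konishi and G.~Kitagawa. \emph{Information Criteria and Statistical
Modeling}. Springer, 2008.

\bibitem[Mak et~al.(1999)]{mmw}
W.-K. Mak, D.~P. Morton and R.~K. Wood. Monte Carlo bounding techniques for
determining solution quality in stochastic programs. \emph{Operations Research
Letters}, 24, 1999.

\bibitem[Spokoiny et~al.(2013)]{swh}
V.~Spokoiny, W.~Wang and W.~K. H\"ardle. Local quantile regression.
\emph{Journal of Statistical Planning and Inference}, 143, 2013.
arXiv:1208.5384.

\bibitem[Tan(2006)]{tan}
Z.~Tan. A distributional approach for causal inference using propensity scores.
\emph{Journal of the American Statistical Association}, 101, 2006.

\end{thebibliography}
\end{document}
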